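\documentclass[preprint,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,mathtools,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\begin{frontmatter}

\title{An exact criterion for sequential convergence of projected and proximal AdaGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine for which constraints and regularizers the iterates of proximal AdaGrad converge on every smooth convex objective. The criterion is necessary and sufficient for coordinatewise AdaGrad with any separable convex regularizer. On problems with a bounded solution set, it is necessary and sufficient for the scalar, coordinatewise, block and full matrix variants with any semialgebraic convex regularizer. For instance, the coordinatewise variant converges with the $\ell_1$ penalty but may fail if one variable is left unpenalized, while the full matrix variant converges on every compact convex set but may fail with the $\ell_1$ penalty. The proofs rest on a splitting of the unbounded metric into two time scales.
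\end{abstract}

\end{frontmatter}

\section{Introduction}
We consider the minimization of $F=f+h$ over $\RR^n$, where $f$ is convex with Lipschitz gradient and $h$ is a convex regularizer or the indicator function of a closed convex set. We ask whether the iterates of AdaGrad, equipped with a proximal or projection step, converge to a solution.

\paragraph{Sequential convergence}
When the solution is not unique, the values may converge while the iterates wander along the solution set forever. This happens to several classical methods on smooth convex problems \cite{bolte2022}. Traor\'e and Pauwels \cite{traore2021} ruled it out for scalar and coordinatewise AdaGrad when $h=0$. Besan\c{c}on and Le \cite{besancon2026} extended their theorem to the full matrix variant and studied weaker smoothness assumptions, still with $h=0$. Both works show that the squared gradients are summable, so that the metric of the algorithm has a limit.

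\paragraph{Adaptive methods with constraints}
AdaGrad was designed for constrained and regularized problems \cite{duchi2011,mcmahan2010}. There, $\nabla f$ need not vanish at the solutions, and the metric then grows without bound. This obstacle is pointed out in \cite[Section 4]{traore2021}, which leaves open the description of a convergent projected or forward-backward version of the coordinatewise method. Bojovic, Salzo and Pontil showed that the growth of the metric can degrade the rate in function values \cite{bojovic2026a,bojovic2026b}. The available remedies change the algorithm, by accumulating displacements \cite{ene2021} or gradient differences \cite{bojovic2026a} in place of gradients. To our knowledge, sequential convergence of the original coordinatewise and full matrix methods has remained open.

\paragraph{Fej\'er monotonicity with unbounded metrics}
The convergence theorem for variable metric quasi-Fej\'er sequences \cite{combettes2013} used in \cite{traore2021} requires a convergent metric. Here no rescaling provides a positive definite limit in general. The metric grows like $\sqrt k$ on a \emph{slow} subspace, determined by the gradient of $f$ at the solutions, and is much smaller on the orthogonal \emph{fast} subspace. We show that the slow component of a bounded sequence always converges. The fate of the fast component depends on the geometry of $h$.

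\paragraph{Main result}
We identify this geometry. For each possible optimal gradient, either the slow component determines the solution, or
\[
\int_0^1 \frac{\rho(\eps)^4}{\eps^2}\,d\eps<\infty ,
\]
where $\rho(\eps)$ is the slow width of the $\eps$-sublevel set of $h$ tilted by that gradient. Theorem \ref{thm:main} states that this condition is sufficient, and that it is necessary for separable and for semialgebraic regularizers. It also yields a version of the coordinatewise method, arbitrarily close to the original, which converges for every $h$ when the solution set is bounded.

The integral has a heuristic explanation. At gap $\eps$, the slow component needs about $\rho(\eps)^4/\eps^2$ iterations to halve the gap. Meanwhile $f$ can push the fast component along the solution set with a force of order $\eps$. The integral adds up these displacements over all scales.

\section{Technical preliminary}

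\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_B^2=\langle Bu,u\rangle$, and $x_{k,i}$ for the $i$-th entry of $x_k$. The letters $C,c$ denote positive constants, independent of the iteration counter, which may change from line to line.

We use the following classical facts. If $0\prec V\preceq V'$, then $V^{1/2}\preceq V'^{1/2}$ and $V'^{-1}\preceq V^{-1}$ \cite{bhatia1997}. A function is semialgebraic if its epigraph is a finite union of sets defined by finitely many polynomial equalities and inequalities. A real semialgebraic function of $r>0$ either vanishes near $0$ or is equivalent there to $\lambda r^\gamma$ with $\lambda\ne0$, and a semialgebraic family of nonempty sets has a semialgebraic selection \cite{dries1996}.

\subsection{Problem setting and assumptions}
The function $h\colon\RR^n\to\RR\cup\{+\infty\}$ is proper, lower semicontinuous and convex. It is \emph{separable} if $h(x)=\sum_i h_i(x_i)$. A \emph{smooth objective} is a convex function $f\colon\RR^n\to\RR$ with $L$-Lipschitz gradient for some $L$. We assume that $F=f+h$ attains its minimum $F^*$, and set $S=\argmin F$.

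For $x^*\in S$ and $p=\nabla f(x^*)$, we have $F-F^*=\phi+H$, where
\[
\phi(x)=f(x)-f(x^*)-\langle p,x-x^*\rangle,\qquad H(x)=h(x)-h(x^*)+\langle p,x-x^*\rangle
\]
are nonnegative. By \cite[Theorem 2.1.5]{nesterov2004},
\begin{equation}\label{eq:coco}
\|\nabla f(x)-p\|^2\le 2L\phi(x)\le 2L\,(F(x)-F^*).
\end{equation}
In particular $p$, $\phi$ and $H$ do not depend on the choice of $x^*$.

\subsection{Proximal AdaGrad}
Let $Q$ map $\RR^n$ to symmetric $n\times n$ matrices. We assume that each entry of $Q(g)$ is a quadratic form in $g$, and that $Q(g)\succeq\kappa\,gg^T$ for some $\kappa>0$.

\begin{algo}[Proximal AdaGrad]\label{algo}
Given $\delta>0$, $x_0\in\dom h$ and $B_0=\sqrt\delta\,I$, set $g_k=\nabla f(x_k)$ and
\begin{align*}
B_{k+1}&=\big(B_k^2+Q(g_k)\big)^{1/2},\\
x_{k+1}&=\argmin_x\ \langle g_k,x\rangle+h(x)+\tfrac12\|x-x_k\|^2_{B_{k+1}} .
\end{align*}
\end{algo}

The choices $Q(g)=\|g\|^2I$, $Q(g)=\diag(g)^2$ and $Q(g)=gg^T$ give the scalar, coordinatewise and full matrix variants. Block diagonal variants are covered too. A learning rate amounts to rescaling $Q$ and $\delta$. For $h=0$, the first two choices are the algorithms of \cite{traore2021}.

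\subsection{Compatible regularizers}
Let $\Pi_p$ be the orthogonal projector onto the range of $Q(p)$, the slow subspace. For the coordinatewise variant, it keeps the coordinates with $p_i\neq0$. For the full matrix variant, it projects onto $\RR p$.

\begin{defi}\label{def:compatible}
Let $\Pi$ be an orthogonal projector and $G$ a proper lower semicontinuous convex function which attains its minimum. With $\diam\emptyset=0$, set
\[
\rho_R(\eps)=\diam\{\Pi x:\ \|x\|\le R,\ G(x)\le\min G+\eps\}.
\]
We call $G$ \emph{$\Pi$-admissible} if at least one of the following holds:
\begin{enumerate}[(A)]
\item $\Pi$ is injective on $\argmin G$;
\item $\int_0^1\rho_R(\eps)^4\eps^{-2}d\eps<\infty$ for all $R>0$.
\end{enumerate}
We call $h$ \emph{compatible} with $Q$ if $h+\langle p,\cdot\rangle$ is $\Pi_p$-admissible for every $p$ for which it attains its minimum.
\end{defi}

\begin{lem}\label{lem:explicit}
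\begin{enumerate}[(i)]
\item A polyhedral $h$ is compatible with $Q$ if and only if, for all $p$, the map $\Pi_p$ is injective or constant on $\argmin(h+\langle p,\cdot\rangle)$.
\item A separable $h$ is incompatible with the coordinatewise variant if and only if there are indices $i\ne j$ such that $h_j$ has several minimizers and, for some $t$, some nonzero $s\in\partial h_i(t)$ and one choice of sign,
\begin{equation}\label{eq:flat}
\int_0^1\frac{r^3}{\psi(r)}\,dr=\infty,\qquad \psi(r)=h_i(t\pm r)-h_i(t)\mp sr .
\end{equation}
Here $1/0=\infty$ and $1/\infty=0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Condition (B) forces $\Pi$ to be constant on $\argmin G$. Conversely, if it is constant there and $G$ is polyhedral, Hoffman's bound $\dist(x,\argmin G)\le C(G(x)-\min G)$ \cite{hoffman1952} gives $\rho_R(\eps)\le 2C\eps$.

(ii) The minimizers of $h+\langle p,\cdot\rangle$ form a product of intervals. So (A) fails exactly when, for some $j$, $p_j=0$ and $h_j$ has several minimizers. In (B), we may replace balls by cubes centered at a minimizer $z$. For each $i$ with $p_i\ne0$ and each sign, define $\psi$ with $t=z_i$ and $s=-p_i$, and let $m(\eps)=\sup\{r\in[0,R]:\psi(r)\le\eps\}$. Then $\rho_R$ lies between the maximum and the sum of these functions $m$. By Fubini's theorem,
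\[
\int_0^1 m(\eps)^4\eps^{-2}d\eps=4\int_0^R r^3\big(1/\psi(r)-1\big)_+dr .
\]
Since $\psi$ is nondecreasing, (B) fails exactly when \eqref{eq:flat} holds for one of them. Finally, given $i,j,s$ as in the statement, take $p_i=-s$, $p_j=0$, and $-p_l$ in the range of $\partial h_l$ for the other indices.
\end{proof}

\section{Results}
We can now state the criterion.

\begin{thm}\label{thm:main}
Fix $\delta>0$.
\begin{enumerate}[(i)]
\item Let $h$ be separable and $Q(g)=\diag(g)^2$. Algorithm \ref{algo} converges to a point of $S$, for every smooth objective with $S\ne\emptyset$ and every $x_0$, if and only if $h$ is compatible with $Q$.
\item Let $h$ and $Q$ be arbitrary. If $h$ is compatible with $Q$, then Algorithm \ref{algo} converges to a point of $S$, for every smooth objective with $S$ nonempty and bounded and every $x_0$. If $h$ is semialgebraic, the converse holds.
\end{enumerate}
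\end{thm}

In both converses, the counterexample has a bounded solution set and the iterates oscillate along it.

\begin{cor}\label{cor}
Consider problems with a nonempty bounded solution set.
\begin{enumerate}[(i)]
\item The coordinatewise variant always converges on a box, on the simplex, on the $\ell_1$ and Euclidean balls, and with the $\ell_1$, elastic net and group lasso penalties.
\item It may fail to converge on a product of two simplices of positive dimension, and with the penalty $|x_1|+\dots+|x_m|$ when $1\le m<n$.
\item The full matrix variant always converges on a closed convex set. It may fail to converge with the $\ell_1$ penalty when $n\ge2$.
\item For every $\tau>0$, the variant $Q(g)=\diag(g)^2+\tau\|g\|^2I$ always converges, whatever $h$. So does the scalar variant.
\end{enumerate}
\end{cor}
\begin{proof}
For $p=0$ we have $\Pi_p=0$, and (B) holds. Let $p\neq0$ and $M=\argmin(h+\langle p,\cdot\rangle)$.

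(i) For the balls and the penalties, $M$ lies in the range of $\Pi_p$. The same holds for the simplex if $\min_i p_i\ne0$, and otherwise $\Pi_p$ vanishes on $M$. For a box, $\Pi_p$ is constant on $M$.

(ii) Take $p_i=-1$ on the first simplex, or on the penalized variables, and $p_i=0$ elsewhere. Then $\Pi_p$ is neither injective nor constant on $M$.

(iii) For an indicator function, $\rho_R(\eps)\le\eps/\|p\|$. For the $\ell_1$ penalty, take $p=-(1,\dots,1)$, so that $M=\RR^n_+$.

(iv) Here $\Pi_p=I$.
\end{proof}

Sufficiency in Theorem \ref{thm:main} is proved in Sections \ref{sec:bounded} and \ref{sec:sep}, and necessity in Sections \ref{sec:necsep} and \ref{sec:necsa}.

\subsection{Descent and Fej\'er inequalities}
Fix a sequence generated by Algorithm \ref{algo}. Set $\Pi=\Pi_p$, $\Gamma=Q(p)^{1/2}$ and
\begin{align*}
d_k&=x_{k+1}-x_k,&\omega_k&=\|d_k\|^2_{B_{k+1}},&e_k&=g_k-p,\\
\eps_k&=F(x_k)-F^*,&A_k&=B_{k+1}-B_k\succeq0,&W_k&=B_k/\sqrt k .
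\end{align*}
The optimality condition of the proximal step reads
\begin{equation}\label{eq:opt}
q_{k+1}:=-e_k-B_{k+1}d_k\in\partial H(x_{k+1}).
\end{equation}
Given a reference point $z\in\dom h$, we write $u_k=x_k-z$, $\Phi_k=\|u_k\|_{B_k}^2$ and $\Psi_k=\|u_k\|^2_{W_k}$.

\begin{lem}\label{lem:descent}
The sequence $(\omega_k)$ is summable and $(\eps_k)$ converges. There is a summable sequence $\eta_k\ge0$ such that, for all $z\in\dom h$,
\begin{align}
\Phi_{k+1}+2\big(F(x_{k+1})-F(z)\big)&\le\Phi_k+\langle A_ku_k,u_k\rangle+\eta_k,\label{eq:fejer}\\
\Psi_{k+1}&\le\Psi_k+\|W_{k+1}-W_k\|\,\|u_k\|^2+\eta_k+\frac{2(F(z)-F^*)}{\sqrt{k+1}},\label{eq:fejer2}
\end{align}
the latter for $k\geq1$. If $L\le\sqrt\delta$, then $\eta_k=0$ and $\eps_{k+1}+\omega_k/2\le\eps_k$.
\end{lem}
\begin{proof}
Let $\Delta_k=f(x_{k+1})-f(x_k)-\langle g_k,d_k\rangle\le\frac L2\|d_k\|^2$. Convexity and \eqref{eq:opt} give
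\begin{align}
F(x_{k+1})-F(z)&\le-\langle B_{k+1}d_k,u_{k+1}\rangle+\Delta_k,\label{eq:basic}
\end{align}
and expanding the squares gives
\begin{align}
-2\langle B_{k+1}d_k,u_{k+1}\rangle&=\Phi_k+\langle A_ku_k,u_k\rangle-\Phi_{k+1}-\omega_k.\label{eq:three}
\end{align}
This proves \eqref{eq:fejer} with $\eta_k=(2\Delta_k-\omega_k)_+\le C\omega_k$. Dividing by $\sqrt{k+1}$ yields \eqref{eq:fejer2}. Taking $z=x_k$ in \eqref{eq:basic} gives $\eps_{k+1}\le\eps_k-\omega_k+\Delta_k$, and the claims for $L\le\sqrt\delta$ follow.

In general, the nonincreasing sequence $(B_k^{-1})$ has a limit $N\succeq0$. Since $(B_k^{-2})$ is also nonincreasing, $N^2\preceq B_k^{-2}$, and hence
\[
\kappa\sum_{j<k}\|Ng_j\|^2\le\tr(NB_k^2N)\le n .
\]
Let $w_k=g_{k+1}-g_k$. As $N\preceq CN^2$, the sequence $\langle Nw_k,w_k\rangle$ is summable. By convexity and Young's inequality,
\[
\Delta_k\le\langle w_k,d_k\rangle\le\frac{\omega_k}4+\langle Nw_k,w_k\rangle+\|B_{k+1}^{-1}-N\|\,L^2\|d_k\|^2 .
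\]
For large $k$ the last term is at most $\omega_k/4$, so $\eps_{k+1}+\omega_k/2\le\eps_k+\langle Nw_k,w_k\rangle$. This proves the first assertion.
\end{proof}

By \eqref{eq:coco}, the sequence $(e_k)$ is therefore bounded. If $S$ is bounded, then so are the sublevel sets of $F$, and so is $(x_k)$.

\subsection{The two time scales of the metric}
Set $E_K=1+\sum_{k<K}\|e_k\|^2$ and $\Sigma_K=1+\sum_{k\le K}\eps_k$, so that $E_K\le C\Sigma_K$ by \eqref{eq:coco}. Let $\alpha_k=\tr\big((I-\Pi)A_k(I-\Pi)\big)$. Since $A_k\succeq0$, we have for all $u$
\begin{equation}\label{eq:split}
\langle A_ku,u\rangle\le2\|\Pi u\|^2\tr A_k+2\|u\|^2\alpha_k .
\end{equation}

\begin{lem}\label{lem:metric}
There is $C$, depending only on $Q$, $\delta$, $p$ and a bound on $\sup_k\|e_k\|$, such that for all $K\ge1$ and all finite $\mathcal N\subset\NN$:
\begin{enumerate}[(i)]
\item $\sum_{k\in\mathcal N}\tr A_k\le C\sqrt{|\mathcal N|}$;
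\item $\|B_K-\sqrt K\,\Gamma\|\le C\sqrt{E_K}$, and hence $\sum_{k<K}\alpha_k\le C\sqrt{E_K}$;
\item $\sum_{K\le k<2K}\|W_{k+1}-W_k\|\le C\sqrt{E_{2K}/K}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $V\succ0$ and $P\succeq0$, the quantity
\[
\tr(V+P)^{1/2}-\tr V^{1/2}=\frac12\int_0^1\tr\big((V+sP)^{-1/2}P\big)\,ds
\]
is nonincreasing in $V$. So $\tr A_k$ can only increase when $B_k^2$ is replaced by $\delta I+\sum_{j\in\mathcal N,\,j<k}Q(g_j)$. The resulting sum over $\mathcal N$ telescopes to $\tr(\delta I+\sum_{j\in\mathcal N}Q(g_j))^{1/2}-n\sqrt\delta\le C\sqrt{|\mathcal N|}$.

(ii) Let $u$ be a unit eigenvector of $\Gamma$ with eigenvalue $\gamma$. If $\gamma=0$, the nonnegative quadratic form $g\mapsto\langle Q(g)u,u\rangle$ vanishes at $p$, so it takes the same value at $g_k$ and at $e_k$. Thus $\|B_Ku\|^2\le CE_K$. If $\gamma>0$, write
\[
(B_K+\gamma\sqrt K\,I)(B_K-\sqrt K\,\Gamma)u=\Big(\delta I+\sum_{k<K}\big(Q(g_k)-Q(p)\big)\Big)u .
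\]
Since $\|Q(g_k)-Q(p)\|\le C\|e_k\|$, the right side has norm at most $C\sqrt{KE_K}$. The first factor on the left is at least $\gamma\sqrt K\,I$, and the claim follows.

(iii) Let $K\le k<2K$ and $Y_k=A_k-\Gamma/(2\sqrt k)$. Inserting (ii) in the identity $B_{k+1}A_k+A_kB_k=Q(g_k)$, we get
\[
\|\Gamma Y_k+Y_k\Gamma\|\le \frac{C}{\sqrt K}\big(\|e_k\|+\sqrt{E_{2K}}\,\tr A_k\big).
\]
In an eigenbasis of $\Gamma$, this bounds all entries of $Y_k$ outside the block $(I-\Pi)Y_k(I-\Pi)$. That block has norm at most $\alpha_k$. By (i), (ii) and the Cauchy--Schwarz inequality, $\sum_{K\le k<2K}\|Y_k\|\le C\sqrt{E_{2K}}$. We conclude with
\[
\sqrt{k+1}\,(W_{k+1}-W_k)=A_k-(\sqrt{k+1}-\sqrt k)\,W_k=Y_k+O\big(\sqrt{E_k}/k\big).\qedhere
\]
\end{proof}

The integral in (B) enters through the next lemma.

\begin{lem}\label{lem:levels}
Let $\rho\ge0$ be bounded and nondecreasing on $[0,\infty)$, with $\int_0^1\rho(\eps)^4\eps^{-2}d\eps<\infty$. Then
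$\sum_{k<K}\big(\rho(\eps_k)^2\tr A_k+\alpha_k\big)\le C\sq\!\sqrt{\Sigma_K}$ for all $K$.
\end{lem}
\begin{proof}
The terms $\alpha_k$ are covered by Lemma \ref{lem:metric}(ii). The hypothesis gives $\rho(0)=0$ and $\sum_{j\in\mathbb Z}2^j\rho(2^{-j})^4<\infty$. Let $\mathcal N_j=\{k<K:2^{-j-1}<\eps_k\le2^{-j}\}$. By Lemma \ref{lem:metric}(i),
\begin{align*}
\sum_{k<K}\rho(\eps_k)^2\tr A_k&\le C\sum_j\rho(2^{-j})^2\sqrt{|\mathcal N_j|}\\
&\le C\Big(\sum_j2^j\rho(2^{-j})^4\Big)^{1/2}\Big(\sum_j2^{-j}|\mathcal N_j|\Big)^{1/2}\le C\sqrt{\Sigma_K}.\qedhere
\end{align*}
\end{proof}

\subsection{Convergence of bounded sequences}\label{sec:bounded}
The proof below combines a self-bounding inequality, as in \cite{levy2018}, with Opial's argument \cite{opial1967}.

\begin{prop}\label{prop:bounded}
If $(x_k)$ is bounded, then $\eps_k\to0$ and $(\Pi x_k)$ converges. If in addition $F$ is $\Pi$-admissible, then $(x_k)$ converges to a point of $S$.
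\end{prop}
\begin{proof}
Let $z\in S$. Summing \eqref{eq:fejer} and using Lemma \ref{lem:metric}(i) gives $\Sigma_K\le C\sqrt K$. Hence the limit of $(\eps_k)$ is $0$, all cluster points lie in $S$, and $E_K\le C\sqrt K$. By Lemma \ref{lem:metric}, $W_k\to\Gamma$ and $\sum_k\|W_{k+1}-W_k\|<\infty$. Then \eqref{eq:fejer2} shows that $\Psi_k$ converges, and so does $\langle\Gamma u_k,u_k\rangle$. When $z$ is a cluster point the limit is zero, so $\Pi x_k\to\Pi z$. This settles the case where $F$ satisfies (A).

Suppose that $F$ satisfies (B). For $z\in S$ and $R$ large, $\|\Pi u_k\|\le\rho_R(\eps_k)$ for all $k$. By \eqref{eq:fejer}, \eqref{eq:split} and Lemma \ref{lem:levels},
\[
\Sigma_K\le C+\sum_{k<K}\langle A_ku_k,u_k\rangle\le C\sqrt{\Sigma_K}.
\]
So $\Sigma_K$, $E_K$ and the middle sum are bounded. By \eqref{eq:fejer}, $\|x_k-z\|^2_{B_k}$ converges for every $z\in S$.

Let $z,z'$ be cluster points and $v=z-z'$. Since $\Pi v=0$, Lemma \ref{lem:metric}(ii) shows that $(B_kv)$ is bounded. Thus $\|v\|^2_{B_k}$ increases to a finite limit $\lambda\ge\sqrt\delta\|v\|^2$. The convergent sequence
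\[
\|x_k-z'\|_{B_k}^2-\|x_k-z\|^2_{B_k}=\langle B_kv,\,2x_k-z-z'\rangle
\]
has both $\lambda$ and $-\lambda$ as cluster values. Therefore $v=0$.
\end{proof}

Since $F-F^*\ge H$, the function $F$ is $\Pi$-admissible as soon as $H$ is. This proves sufficiency in Theorem \ref{thm:main}(ii).

\subsection{Boundedness for separable regularizers}\label{sec:sep}
Sufficiency in Theorem \ref{thm:main}(i) follows from Proposition \ref{prop:bounded} and the next result.

\begin{prop}
Let $h$ be separable and $Q(g)=\diag(g)^2$. If $H$ is $\Pi$-admissible, then $(x_k)$ is bounded.
\end{prop}
\begin{proof}
Fix $z\in S$. Write $B_k=\diag(b_k)$ and $H=\sum_iH_i$, with $H_i\ge H_i(z_i)=0$. Call $i$ slow if $p_i\ne0$ and fast otherwise.

On each side of $z_i$, the function $H_i$ either vanishes identically or tends to $+\infty$. The values $H_i(x_{k,i})\le\eps_k$ are bounded, so coordinate $i$ is bounded if $H_i$ has a unique minimizer. Since $(d_k)$ is bounded, there is also $R$ such that $|u_{k,i}|>R$ implies $q_{k+1,i}=0$. By \eqref{eq:opt},
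\begin{equation}\label{eq:far}
|u_{k,i}|>R\quad\Longrightarrow\quad e_{k,i}^2\le b_{k+1,i}\,\omega_k .
\end{equation}

\emph{Case (B).} Each slow $H_i$ has a unique minimizer, so $(\Pi x_k)$ is bounded. As $H(z+\Pi u_k)\le\eps_k$, we have $\|\Pi u_k\|\le\rho(\eps_k)$ for some $\rho$ as in Lemma \ref{lem:levels}. If $i$ is fast and $|u_{k,i}|>R$, then $b_{k+1,i}-b_{k,i}\le e_{k,i}^2/b_{k+1,i}\le\omega_k$. So \eqref{eq:fejer} gives
\[
\Phi_{k+1}+2\eps_{k+1}\le(1+C\omega_k)\Phi_k+\rho(\eps_k)^2\tr A_k+R^2\alpha_k+\eta_k .
\]
As $\prod_k(1+C\omega_k)<\infty$, Lemma \ref{lem:levels} yields $\Phi_K+\Sigma_K\le C\sqrt{\Sigma_K}$. Hence $(\Phi_k)$ is bounded.

\emph{Case (A).} Now the fast coordinates are bounded. We first show that $\eps_k\to0$. Let $i$ be slow with $|u_{k,i}|>R$, and let $l$ be the least index such that $|u_{j,i}|>R$ for all $l\le j\le k$. Then $|u_{l,i}|\le C$. For $l\le j\le k$, \eqref{eq:far} gives
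\[
(j-l+1)\,p_i^2\le2\sum_{m=l}^j(g_{m,i}^2+e_{m,i}^2)\le Cb_{j+1,i}^2 .
\]
By the Cauchy--Schwarz inequality,
\[
|u_{k,i}|\le C+\Big(\sum_j\omega_j\Big)^{1/2}\Big(\sum_{l\le j<k}b_{j+1,i}^{-1}\Big)^{1/2}\le C(1+k^{1/4}).
\]
Since $\|B_k\|\le C\sqrt k$, we get $\Phi_k\le Ck$ for $k\geq 1$. By \eqref{eq:basic}, $\eps_{k+1}\le C\sqrt{(k+1)\omega_k}+C\omega_k$. Summability of $(\omega_k)$ implies $\liminf_k k\omega_k=0$, so the limit of $(\eps_k)$ is $0$.

It follows that $g_k\to p$. For slow $i$ we get $b_{k,i}^2\sim kp_i^2$, and $b_{k+1,i}/b_{k,i}\le1+0.6/k$ for large $k$. By \eqref{eq:fejer}, $T_k=\Phi_k+2\Sigma_k$ eventually satisfies
\[
T_{k+1}\le(1+1/k)^{2/3}\,T_k+C\tr A_k+\eta_k .
\]
Lemma \ref{lem:metric}(i) gives $\sum_{k\geq1}k^{-2/3}\tr A_k<\infty$, so $E_k\le CT_k\le Ck^{2/3}$. By Lemma \ref{lem:metric}(iii), $\sum_k\|W_{k+1}-W_k\|<\infty$. Finally $\|u_k\|^2\le C(1+\Psi_k)$, so \eqref{eq:fejer2} shows that $(\Psi_k)$ and $(u_k)$ are bounded.
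\end{proof}

\subsection{Oscillations for separable regularizers}\label{sec:necsep}
Both counterexamples have the form $f=\langle p,\cdot\rangle+\phi$, where $\phi\ge0$ has a bounded zero set which contains a minimizer of $h+\langle p,\cdot\rangle$. Then $S$ is nonempty and bounded, and $p$, $\phi$, $H$ keep their previous meaning. The building block is the convex nondecreasing function
\[
\chi(s)=\int_0^s\min(r_+,1)^2\,dr .
\]
Its derivative is $2$-Lipschitz, $\chi(s)\le s_+$, and $\chi'\le(3\chi)^{2/3}$.

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}(i)]
By Lemma \ref{lem:explicit}(ii), after permuting, reflecting and translating coordinates, there is $p$ with $p_1\ne0$, $p_2=0$ and the following properties. The tilted function $H=\sum_iH_i$ has $H_i\ge H_i(0)=0$, the function $H_2$ vanishes on some interval $[-\theta,\theta]$, and $\psi=H_1$ satisfies $\int_0^1r^3/\psi(r)\,dr=\infty$. By convexity, $\psi(r)=o(r)$ as $r\downarrow0$.

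\emph{The objective.} Let $r_j=32^{-j}$, $w_j=\psi(16r_j)+r_j^4$ and $a_j=r_j^4/w_j$ for $j\ge j_0$, where $j_0\geq 1$ is such that $w_{j_0}<\infty$. Monotonicity of $\psi$ gives $\sum_ja_j=\infty$. Let $\mathcal J$ be the set of $j\ge j_0$ such that $w_j/r_j^3\le w_l/r_l^3$ for all $j_0\le l\le j$. If $j$ is the last element of $\mathcal J$ not exceeding $l$, then $a_l\le a_jr_l/r_j$. Consequently $\sum_{j\in\mathcal J}a_j=\infty$. Moreover, for $j\le l$ in $\mathcal J$,
\begin{equation}\label{eq:weights}
w_l\le w_j(r_l/r_j)^3\le Cr_l^3 .
\end{equation}

Cut $\mathcal J$ into consecutive finite runs so that $\sum a_j\ge m$ on the $m$-th run, and let $s_j=(-1)^m$ on that run. With $\sigma=x_1$, $y=x_2/\theta$ and $\mu>0$ small, define
\[
\phi(x)=\mu\sum_{j\in\mathcal J}w_j\,\chi\Big(\frac\sigma{r_j}+\chi(|y-s_j|)-3\Big)+\chi(-\sigma)+\sum_{i\ge3}\chi(|x_i|).
\]
This function is convex, $\phi(0)=0$, and its zero set is bounded. Its gradient is Lipschitz because $\sum_{j\in\mathcal J}w_j/r_j^2<\infty$. For $|y|\le1$, the argument of the outer $\chi$ in term $j$ is negative if $\sigma\le r_j$, and at least $1$ if $\sigma\ge4r_j$.

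\emph{An invariant region.} Start from $x_0=(16r_{j_0},0,\dots,0)$. The coordinates $i\ge3$ remain zero. For $0<\sigma\le1$, $|y|\le1$ and $\mu$ small, \eqref{eq:weights} gives
\[
0\le\nabla_1\phi\le C\mu\sigma^2\le\tfrac12\sqrt\delta\,\sigma,\qquad -C\mu(1+y)\le-\nabla_2\phi\le C\mu(1-y).
\]
Since $\psi'(0^+)=0$, the proximal maps of $H_1$ send each $s>0$ into $(0,s]$. Those of $H_2$ fix $[-\theta,\theta]$. By induction, $(\sigma_k)$ is positive and nonincreasing, $|y_k|\le1$, and $q_{k+1,2}=0$.

It follows that $b_{k+1,2}-b_{k,2}\le\omega_k$, so $(b_{k,2})$ is bounded. Proposition \ref{prop:bounded} gives $\phi(x_k)\to0$. Hence $\sigma_k\to0$, $g_{k,1}\to p_1$ and $b_{k+1,1}\ge c\sqrt{k+1}$.

\emph{Time spent at each scale.} Let $j\in\mathcal J$ be large and $\mathcal N_j=\{k:4r_j\le\sigma_k\le32r_j\}$. Consider a step with $\sigma_k\ge4r_j$ and $\sigma_{k+1}\le8r_j$. Convexity gives $q_{k+1,1}\le w_j/(8r_j)\le Cr_j^2$. By \eqref{eq:opt}, $\sigma_k/2\le8r_j+Cr_j^2$, so $k\in\mathcal N_j$. The terms $l<j$ of $\phi$ then vanish near $x_k$, and \eqref{eq:weights} gives
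\[
\sigma_k-\sigma_{k+1}\le\frac{Cw_j}{r_j\sqrt{k+1}} .
\]
These steps cover $[4r_j,8r_j]$, so $4r_j\le C(w_j/r_j)\sqrt{|\mathcal N_j|}$. In other words, $w_j|\mathcal N_j|\ge ca_j$.

\emph{Oscillation.} Suppose that $y_k\le1/2$ for all large $k$, so that $\chi'(1-y_k)\ge1/4$. Let $m$ be large and even, and let $j',j''$ be the first and last elements of the $m$-th run. Consider the interval of times during which $4r_{j''}\le\sigma_k\le32r_{j'}$. The terms before the run vanish. The terms of the run push $y$ upwards. The terms after it have total weight at most $w_{j''}/8$, by \eqref{eq:weights}. Since $(b_{k,2})$ is bounded,
\[
y_{k+1}-y_k\ge c\sum_{j\text{ in the run},\ 4r_j\le\sigma_k}w_j .
\]
Over this interval, $y_k$ increases by at least $c\sum_{j\text{ in the run}}w_j|\mathcal N_j|\ge cm$, which contradicts $|y_k|\le1$. So $y_k>1/2$ infinitely often. The odd runs show in the same way that $y_k<-1/2$ infinitely often.
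\end{proof}

\subsection{Oscillations for semialgebraic regularizers}\label{sec:necsa}
Here the proximal step is not explicit, and $h$ itself may push the iterates along the solution set. We control the sequence through the inequalities of Lemma \ref{lem:descent}, with well chosen reference points.

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}(ii)]
Take $p$ such that $H=h+\langle p,\cdot\rangle-\min(h+\langle p,\cdot\rangle)$ is not $\Pi$-admissible, where $\Pi=\Pi_p$.

\emph{Step 1: a flat curve.} Since (A) fails, there are $\bar z$ and $v\ne0$ with $\Pi v=0$ and $H(\bar z\pm2v)=0$. Since (B) fails, for $R$ large the semialgebraic function
\[
\eps\mapsto\max\{\|\Pi(x-\bar z)\|:\ \|x\|\le R,\ H(x)\le\eps\}
\]
is at least $c\eps^{1/4}$ near $0$. Moving maximizers towards $\bar z$, we can select for small $r>0$ a bounded semialgebraic curve $\xi(r)$ with $\|\Pi(\xi(r)-\bar z)\|=2r$ and $H(\xi(r))\le Cr^4$.

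As $r\to0$, $\xi(r)$ tends to some $\xi_0$, and $\Pi(\xi(r)-\bar z)/(2r)$ tends to a unit vector $a=\Pi a$. We have $H(\xi_0)=0$ and $\Pi\xi_0=\Pi\bar z$. Let $\zeta(r)=(\xi(r)+\bar z)/2$ and move the origin to $(\xi_0+\bar z)/2$. By convexity,
\begin{equation}\label{eq:curve}
H(0)=H(\pm v)=0,\quad \zeta(r)\to0,\quad\Pi\zeta(r)=ra+o(r),\quad H(\zeta(r))\le Cr^4 .
\end{equation}

\emph{Step 2: the objective.} Let $\sigma(x)=\langle a,x\rangle$ and $y(x)=\langle v,x\rangle/\|v\|^2$. We will choose a small $t\in(0,1]$, then a small $\theta=2^{-J}\le1/4$ with $J\in\NN$, and last $x_0$. The constants $C,c$ below do not depend on these choices. Let $s_j=(-1)^m$ for $m!\le j<(m+1)!$, and define
\begin{align*}
D&=\{x:\ \|\Pi x-\sigma(x)a\|\le\theta\sigma(x),\ \|x-y(x)v\|\le\theta\},\\
\ell_j(x)&=2^j\sigma(x)+s_j\,y(x)/\theta-1,\\
\phi(x)&=\mu\,\chi(\dist(x,D))+\mu\sum_{j\ge J}16^{-j}\chi(\ell_j(x)).
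\end{align*}
The set $D$ is closed, convex and invariant under translations along $v$. The function $\phi$ is convex and $\phi(0)=0$. Since $\|\nabla\ell_j\|\le C2^j$, the gradient of $\phi$ is bounded by $C\mu$ and is $C\mu$-Lipschitz. We fix $\mu$, independently of $\theta$, so that $L\le\sqrt\delta$. From $\chi'\le(3\chi)^{2/3}$ we get
\begin{equation}\label{eq:gradphi}
\|\nabla\phi\|\le C\phi^{2/3}\Big(1+\sum_{j\geq J}8^{-j}16^{2j/3}\Big)\le C\phi^{2/3}.
\end{equation}

At a zero of $\phi$ we have $x\in D$ and $|y(x)|\le\theta$. By convexity, some sublevel set $\{\phi\le\bar\eps\}$ with $0<\bar\eps\le1$ is therefore contained in
\[
U=\{x:\ |y(x)|\le2\theta,\ \|x-y(x)v\|\le2\theta\}.
\]
For $x\in U$ we have $\dist(x,D)\le1$, so $\dist(x,D)^3\le C\phi(x)$. If moreover $\sigma(x)>0$, let $j(x)$ be the integer with $4\le2^{j(x)}\sigma(x)<8$. Then $j(x)>J$ and $\ell_{j(x)}(x)\ge1$, so $\sigma(x)^4\le C\phi(x)$. Comparing $x$ with its projection onto $D$, we obtain on $U$
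\begin{equation}\label{eq:growth}
\|\Pi x-\sigma(x)a\|\le\theta\sigma(x)+C\phi(x)^{1/3},\qquad\|\Pi x\|^4\le C\phi(x).
\end{equation}

For $r$ small, depending on $\theta$, \eqref{eq:curve} gives $\zeta(r)\in D$ and $|y(\zeta(r))|\le\theta/2$. Only the terms with $2^j\sigma(\zeta(r))\ge1/2$ contribute to $\phi(\zeta(r))$, each by at most $\mu8^{-j}\sigma(\zeta(r))$. Hence, for small $r$,
\begin{equation}\label{eq:zeta}
\zeta(r)\in U,\qquad\|\Pi\zeta(r)-ra\|\le\theta r,\qquad F(\zeta(r))-F^*\le Cr^4 .
\end{equation}

We start from $x_0=\zeta(2tK_0^{-1/4})$, with $K_0$ a large integer such that $\eps_0\le\bar\eps$. By Lemma \ref{lem:descent}, $(\eps_k)$ is nonincreasing, so all iterates lie in $U$. Write $\sigma_k=\sigma(x_k)$.

\emph{Step 3: upper bounds.} Let $z\in\{0,v,-v\}$ and $K\ge2$. By \eqref{eq:growth}, $\|\Pi u_k\|^2\le C\sqrt{\eps_k}$. As $(\eps_k)$ is nonincreasing, \eqref{eq:split}, Lemma \ref{lem:metric}(i)--(ii) and summation by parts give
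\[
\sum_{k<K}\langle A_ku_k,u_k\rangle\le C\sum_{k<K}\sqrt{\frac{\eps_k}{k+1}}+C\sqrt{E_K}\le C\sqrt{\Sigma_K\log K}.
\]
With $z=0$, \eqref{eq:fejer} then yields $\Sigma_K\le C\log K$. Therefore, for the three choices of $z$,
\begin{equation}\label{eq:upper}
\eps_K\le\frac{C\log K}K,\qquad\sum_{k<K}\langle A_ku_k,u_k\rangle\le C\log K .
\end{equation}
By \eqref{eq:gradphi}, $\|e_k\|^2\le C\eps_k^{4/3}$, so $E_K\le C$. Lemma \ref{lem:metric} now gives, for $K\geq1$,
\begin{equation}\label{eq:W}
\|W_K-\Gamma\|+\sum_{k\ge K}\|W_{k+1}-W_k\|\le CK^{-1/2}.
\end{equation}

\emph{Step 4: the slow component cannot converge quickly.} Let $t_k=k^{1/4}\sigma_k$. We claim that
\begin{equation}\label{eq:lower}
t_k\ge t/2\qquad\text{for all }k\ge K_0 .
\end{equation}
By \eqref{eq:W}, $\sqrt k\,\Gamma\preceq B_k+CI\preceq CB_k$, so $\|\Pi d_k\|^2\le C\omega_k/\sqrt{k+1}$. Also $\sum_k\omega_k\le2\eps_0\le Ct^4/K_0$ by \eqref{eq:zeta}. The Cauchy--Schwarz inequality gives $|\sigma_{K_0}-\sigma_0|\le Ct^2K_0^{-1/4}$. With \eqref{eq:zeta}, this yields
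\begin{equation}\label{eq:init}
|t_{K_0}-2t|\le C(\theta+t^2).
\end{equation}

Next let $K\ge K_0$ satisfy $t\le t_K\le2t$, and take $z=\zeta(\sigma_K)$. For $K_0$ large, \eqref{eq:growth}, \eqref{eq:zeta} and \eqref{eq:upper} give
\[
\|\Pi u_K\|\le C\theta K^{-1/4},\qquad F(z)-F^*\le Ct^4/K .
\]
Moreover $\|u_k\|\le C\theta$ for all $k$, since $x_k,z\in U$. Summing \eqref{eq:fejer2} from $K$ and using \eqref{eq:W}, we get $\langle\Gamma u_k,u_k\rangle\le C(\theta^2+t^4)K^{-1/2}$ for $K\le k\le16K$. Hence
\begin{equation}\label{eq:block}
K^{1/4}|\sigma_k-\sigma_K|\le C(\theta+t^2)\qquad(K\le k\le16K).
\end{equation}

Fix $t$ so that, for all small $\theta$, the right sides of \eqref{eq:init} and \eqref{eq:block} are at most $t/2$. Then $t_{K_0}\ge t$. Suppose that $t_K\ge t$ for some $K\ge K_0$.
\begin{itemize}
\item If $t_K\le2t$, then \eqref{eq:block} gives $\sigma_k\ge\sigma_K/2$ for $K\le k\le16K$. So $t_k\ge t/2$ in this range, and $t_{16K}\ge t$.
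\item If $t_K>2t$, then $t_{K+1}\ge t$ for $K_0$ large, because $\|d_K\|^2\le C\eps_K\le C\log K/K$.
\end{itemize}
By induction, \eqref{eq:lower} holds.

\emph{Step 5: oscillation.} Suppose that $y(x_k)\ge-\theta/2$ for all large $k$. Let $m$ be large and even, $K_1=2^{5\cdot m!}$ and $K_2=2^{(m+1)!}$. For $K_1\le k<K_2$, \eqref{eq:growth}, \eqref{eq:upper} and \eqref{eq:lower} give
\[
\tfrac t2\,k^{-1/4}\le\sigma_k\le\tfrac12\,k^{-1/5}.
\]
Thus $2^{m!}\sigma_k\le1/2$ and $m!\le j(x_k)<(m+1)!$. Since $D$ is invariant along $v$,
\[
\langle e_k,v\rangle=\frac\mu\theta\sum_{j\ge J}s_j16^{-j}\chi'(\ell_j(x_k)).
\]
The terms with $s_j=-1$ and $j<m!$ vanish, as $\ell_j(x_k)\le0$ for them. The term $j(x_k)$ equals $16^{-j(x_k)}$, which is at least $15$ times the total size of the terms $j\ge(m+1)!$. All other terms are nonnegative. Therefore
\begin{equation}\label{eq:push}
\langle e_k,v\rangle\ge\frac{c\,\sigma_k^4}\theta\ge\frac{c\,t^4}{\theta k}\qquad(K_1\le k<K_2).
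\end{equation}

Now take $z=-v$. Since $z$ minimizes $H$, we have $\langle q_{k+1},u_{k+1}\rangle\ge0$. Convexity of $\phi$ and $\phi(0)=0$ give $\langle e_k,x_{k+1}\rangle\ge\phi(x_{k+1})-\Delta_k\ge-\omega_k/2$. By \eqref{eq:opt} and \eqref{eq:three},
\[
2\langle e_k,v\rangle\le\Phi_k-\Phi_{k+1}+\langle A_ku_k,u_k\rangle .
\]
By \eqref{eq:growth}, \eqref{eq:upper} and \eqref{eq:W}, $\Phi_{K_1}\le C\sqrt{K_1\eps_{K_1}}+C\le C\log K_2$. Summing over $K_1\le k<K_2$ and using \eqref{eq:upper} and \eqref{eq:push}, we obtain
\[
\frac{c\,t^4}\theta\Big(1-\frac5{m+1}\Big)\log K_2\le C\log K_2 .
\]
This fails for large $m$ once $\theta$ is small enough in terms of $t$. So $y(x_k)<-\theta/2$ infinitely often. The same argument with $m$ odd and $z=v$ shows that $y(x_k)>\theta/2$ infinitely often.
\end{proof}

\section{Discussion and future work}
Theorem \ref{thm:main} shows that the growth of the metric does not by itself prevent convergence. Failure requires both time scales, together with a regularizer which is flat in the slow directions. For $h=0$, part (i) recovers the coordinatewise theorem of \cite{traore2021}. It extends that theorem, still without any boundedness assumption, to box constraints and to the $\ell_1$ and elastic net penalties.

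The criterion concerns the worst smooth objective. For a given $f$, Proposition \ref{prop:bounded} only asks that $F$ be admissible. Suppose for instance that $f(x)=\ell(Xx)$ with $\ell$ strictly convex, that some variables carry an $\ell_1$ penalty, and that the unpenalized columns of $X$ are linearly independent. Then $Xx$ is constant on $S$, and the penalized variables with $p_i=0$ vanish on $S$. So $F$ satisfies (A) for the coordinatewise variant. This covers the lasso with an intercept.

Two questions remain open. We do not know whether compatibility is necessary for regularizers which are neither separable nor semialgebraic. Nor do we know whether boundedness of $S$ can be dropped in part (ii). It can for the scalar variant, since dividing \eqref{eq:fejer} by $\|B_{k+1}\|$ shows that the iterates are bounded.

\subsection{On the loss of boundedness}
Without compatibility, the iterates may even escape to infinity on a semialgebraic problem in the plane. Let
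\[
f(x)=(\|x\|-x_2)^2-x_1,\qquad h(x)=|x_1| .
\]
The function $\phi(x)=(\|x\|-x_2)^2$ is convex. It is positively homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. The solution set is $\{0\}\times\RR_+$.

Run the coordinatewise variant from $x_0=(1/2,1)$, with any $\delta>0$. For $0<x_1\le1/2$ and $x_2\ge1$,
\[
0<\nabla_1\phi(x)\le x_1^3,\qquad-\nabla_2\phi(x)=\frac{2x_1^4}{\|x\|(\|x\|+x_2)^2}>0 .
\]
By induction the iterates stay in this region, with $b_{k+1,1}\ge\frac78\sqrt{k+1}$ and $x_{k+1,1}=x_{k,1}-\nabla_1\phi(x_k)/b_{k+1,1}$. Thus $x_{k,1}^{-2}$ increases by at most $C/\sqrt{k+1}$ at each step, so $x_{k,1}^4\ge c/(k+1)$.

As in Section \ref{sec:necsep}, $(b_{k,2})$ is bounded. If the increasing sequence $(x_{k,2})$ were bounded, its increments would be at least $c/(k+1)$, which is impossible. Hence $x_{k,2}\to\infty$.

\end{document}
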